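\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mm}{\mathfrak{m}}

\title{\textnormal{Consistent feature selection for deep neural networks with unbounded weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection with neural networks reads the importance of an input from its weights in the first layer. Later layers can amplify whatever the first layer shrinks, and existing guarantees prevent this by bounding or penalizing them. In this work, we determine which layers have to be bounded. Suppose the data come from an irreducible tanh, logistic or SiLU network with $D$ hidden layers, and the trained network has $D+\Delta$ hidden layers of any sufficiently large fixed widths. We prove that the Group Lasso and the Adaptive Group Lasso, followed by a small cut-off, are consistent for feature selection if and only if layers $2,\dots,\Delta+1$ are bounded. At the correct depth no bound is needed, and the first layer of the generating network is recovered at the rate $\sqrt{\log n/n}$ even when every layer is too wide. These results rest on a rigidity theorem that holds for all real weights: a network of the correct depth that approximates the generating network must contain an approximate copy of each of its hidden nodes.
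\end{abstract}

\section{Introduction}

A scientist who fits a neural network often cares less about its predictions than about the inputs that produce them. A common way to find these inputs is to inspect the first layer. The weights leaving each input form a group, the norms of the groups are penalized, and an input is kept when its norm is not negligible \cite{scardapane}. This presumes that a network cannot make heavy use of an input through small weights. The presumption needs justification, because later layers can amplify a weak signal.

Existing theory controls the later layers by assumption. Dinh and Ho \cite{dinhA} adapted the adaptive lasso \cite{zou} to neural networks. They proved selection consistency for one hidden tanh layer of the correct width on a compact weight space, and asked about deeper networks and other activations. Their subsequent paper \cite{dinhB} treats deep analytic networks with all weights in a fixed cube, with rates and tuning that depend on an unknown {\L}ojasiewicz exponent. Other works regularize the later layers \cite{feng,li,tan,grip}. In contrast, the experiments of \cite{dinhA} penalize only the first layer, report no constraint on the weights, and discard inputs whose norm is below a cut-off. To our knowledge, there is no guarantee for this procedure.

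The difficulty is that the weights of a sequence of networks can diverge while the functions converge, and the limit need not be a network of the same size \cite{petersen}. Identifiability theorems \cite{sussmann,fefferman,vlacic} concern networks that compute exactly the same function, so they do not control such sequences. Neither does local regularity of the parametrization \cite{fukumizu}; see also \cite{grohs} on rank and sampling stability. The closest result we know is due to Bioli, Gonnella, Marcati and Pichi \cite{bioli}. They prove that the weights of an irreducible tanh network with one hidden layer depend continuously on its function, among networks of the same width.

We treat trained networks of any fixed width and depth, with unrestricted weights. Our main result, Theorem \ref{thm:rigid}, has two parts. At the correct depth, every hidden node of the generating network reappears in every good approximation, with an error bound whose exponent is sharp. With $\Delta$ extra layers, a significant input can be hidden for $\Delta$ layers and no longer. From this we obtain nearly parametric rates at the correct depth (Theorems \ref{thm:gl} and \ref{thm:agl}), and a necessary and sufficient condition for consistent selection at any greater depth (Theorem \ref{thm:iff}).

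The proof measures the depth of a function by the number of nested exponentials needed to build it. We show that this number cannot increase in a limit, however the weights diverge. We can then remove the layers one at a time, starting from the output.

\section{Mathematical framework}

\subsection{Generating model}

We consider activation functions of the form
\[
\sigma(z)=c_0+c_1z+\psi(z),\qquad \psi(z)=c_2\,z^{\kappa}\tanh(\beta z/2),
\]
where $c_2\neq0$, $\beta>0$ and $\kappa\in\{0,1\}$. This includes $\tanh$, the logistic function $1/(1+e^{-z})$ and the SiLU $z/(1+e^{-z})$. Note that $\psi$ is odd or even and that $\sigma'$ is bounded.

A network with $D$ hidden layers and weights $\alpha=(W_\ell,b_\ell)_{\ell\le D+1}$ maps $x\in\R^d$ to $f_\alpha(x)\in\R$ by
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f_\alpha=z_{D+1}.
\]
We write $z_\ell^{[i]}$ for the pre-activation of node $i$ in layer $\ell$, and $W^{[i,:]}$, $W^{[:,k]}$ for rows and columns. Let
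\[
\theta_i=(W_1^{[i,:]},b_1^{[i]}),\qquad N_k(\alpha)=\|W_1^{[:,k]}\|.
\]
Norms are Euclidean for vectors and operator norms for matrices.

\begin{Definition}
A network is \textbf{irreducible} if
\begin{itemize}
\item[(i)] every hidden node has a nonzero incoming weight and a nonzero outgoing weight;
\item[(ii)] $(W_\ell^{[i,:]},b_\ell^{[i]})\neq\pm(W_\ell^{[j,:]},b_\ell^{[j]})$ for distinct nodes $i,j$ of any hidden layer $\ell$.
\end{itemize}
\end{Definition}

\begin{Assumption}\label{ass}
The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ with $Y_i=f_{\alpha^*}(X_i)+\epsilon_i$, where $\epsilon_i$ is centered Gaussian and independent of $X_i$. The law $P_X$ of the input has a density that is positive on a bounded open box $\mc X$ and zero elsewhere. The generating network $\alpha^*$ is irreducible and has $D\ge1$ hidden layers, of widths $H_1^*,\dots,H_D^*$.
\end{Assumption}

This assumption is in force throughout, and stars mark quantities of the generating network. The set of \emph{significant} inputs is $S=\{k:N_k(\alpha^*)>0\}$. By Lemma \ref{lem:teacher}(ii), these are exactly the inputs on which $f_{\alpha^*}$ depends.

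The trained network $\alpha$ has $D+\Delta$ hidden layers, $\Delta\ge0$, of fixed widths $H_1,\dots,H_{D+\Delta}$. Its error and its median error are
\[
g_\alpha=f_\alpha-f_{\alpha^*},\qquad \rho(\alpha)=\min\{s\ge0:\ P_X(|g_\alpha|\le s)\ge1/2\}.
\]
Constants may depend on the generating model and on the trained architecture, but never on $\alpha$.

\subsection{Approximate identifiability with unbounded weights}

\begin{Theorem}[Rigidity]\label{thm:rigid}
For every $\eta>0$ there are $C,c>0$ such that the following hold for all real weights $\alpha$.
\begin{itemize}
\item[(a)] Let $\Delta=0$, and let $i$ be a node in a hidden layer $\ell$ of the generating network. Then, for all $x$ outside a set of $P_X$-measure at most $\eta$,
\begin{equation}\label{eq:rigid}
\prod_{j=1}^{H_\ell}\min\Big\{1,\ \big|\,|z_\ell^{[j]}(x)|-|z_\ell^{*[i]}(x)|\,\big|\Big\}\le C\,|g_\alpha(x)|.
\end{equation}
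\item[(b)] Let $\Delta\ge0$ and $k\in S$. Then, for all $x$ outside a set of $P_X$-measure at most $\eta$,
\begin{equation}\label{eq:visible}
|g_\alpha(x)|+\max_{\ell\le\Delta+1}\Big\|\frac{\partial z_\ell}{\partial x^{[k]}}(x)\Big\|\ge c.
\end{equation}
\end{itemize}
\end{Theorem}

The proof is in the Appendix. We next translate the theorem into statements about the first layer. Put $d_{ij}=\min\{\|\theta_j-\theta_i^*\|,\|\theta_j+\theta_i^*\|\}$. Fix $\eta_0\in(0,1)$ smaller than half of every $\|\theta_i^*\pm\theta_{i'}^*\|$ with $i\ne i'$, and smaller than a quarter of every nonzero $|W_1^{*[i,k]}|$. The sets $J_i=\{j:d_{ij}<\eta_0\}$ are then disjoint.

\begin{Corollary}\label{cor}
There are $\rho_0,C,c>0$ such that the following hold for all $\alpha$.
\begin{itemize}
\item[(i)] If $\Delta=0$ and $\rho(\alpha)\le\rho_0$, then every $J_i$ is nonempty and $\prod_{j\in J_i}d_{ij}\le C\rho(\alpha)$. In particular, $\min_jd_{ij}\le C\rho(\alpha)^{1/M}$ with $M=H_1-H_1^*+1$.
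\item[(ii)] If $\Delta=0$, then $N_k(\alpha)\ge N_k(\alpha^*)-C\rho(\alpha)$ for all $k$.
\item[(iii)] If $\Delta\ge0$, $k\in S$ and $\rho(\alpha)\le\rho_0$, then
$N_k(\alpha)\max_{1\le\ell\le\Delta+1}\prod_{j=2}^{\ell}\|W_j\|\ge c$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Since $P_X$ has a density on a bounded set, there is $s\in(0,1)$ such that $P_X(|\theta\cdot(x,1)|<s\|\theta\|)\le1/(16H_1)$ for all $\theta$. Fix $i$ and take $\eta=1/4$ in Theorem \ref{thm:rigid}. On a set of measure at least $1/2-1/4-1/8$, we have \eqref{eq:rigid}, $|g_\alpha|\le\rho(\alpha)$, and $|z_1^{[j]}\pm z_1^{*[i]}|\ge sd_{ij}$ for all $j$. Hence $\prod_j\min\{1,d_{ij}\}\le C\rho(\alpha)$. The factors with $j\notin J_i$ are at least $\eta_0$, which proves the first claim. Since the $J_i$ are disjoint and nonempty, each has at most $M$ elements.

(ii) By enlarging $C$, we may assume $\rho(\alpha)\le\rho_0$. Let $v_i$ be the norm of $(W_1^{[j,k]})_{j\in J_i}$. By (i) and the choice of $\eta_0$,
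\begin{equation}\label{eq:vi}
v_i\ge|W_1^{*[i,k]}|-C\rho(\alpha)\ \text{ if }|J_i|=1,\qquad
v_i^2\ge\tfrac98|W_1^{*[i,k]}|^2\ \text{ if }|J_i|\ge2.
\end{equation}
The claim follows from $N_k(\alpha)^2\ge\sum_iv_i^2$.

(iii) Take $\eta=1/4$ and $\rho_0\le c/2$ in \eqref{eq:visible}. At some point $x$, the maximum there is at least $c/2$. Now use the chain rule and the bound on $\sigma'$.
\end{proof}

Part (ii) says that no choice of later weights lets a network of the correct depth fit well with first-layer norms much below the true ones. The exponent $1/M$ in (i) is optimal. Indeed, one node can be replaced by $M$ nodes at distance at least $\delta$ from it, at the cost of an error $O(\delta^M)$, because
\[
\sum_{j=1}^M(-1)^{j-1}\binom Mj\sigma(z+j\delta)=\sigma(z)+O(\delta^M).
\]
The next lemma shows that the number $\Delta+1$ in \eqref{eq:visible} is optimal too.

\begin{Lemma}\label{lem:relay}
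Suppose all widths are at least $\max\{d,H_1^*,\dots,H_D^*\}$, and let $1\le j\le\Delta+1$. For $\delta\in(0,1]$ there are networks $\alpha_{j,\delta}$ with $\sup_{\mc X}|g_{\alpha_{j,\delta}}|=O(\delta)$ in which every weight matrix, except $W_j$ and that of the output, has entries bounded by $\max\{1,\|\alpha^*\|_\infty\}$. If $j=1$, their column norms are $N_k(\alpha^*)$. If $j\ge2$, their column norms equal $\delta$ on any prescribed superset of $S$ and vanish elsewhere.
\end{Lemma}

\begin{proof}
Fix $a$ with $\sigma'(a)\ne0$. A node with pre-activation $a+u$ has output $\sigma(a)+\sigma'(a)u+O(u^2)$. So a chain of nodes with unit weights and suitable biases transmits a signal of size $O(\delta)$, up to a known nonzero factor and an error $O(\delta^2)$.

If $j\ge2$, send $\delta x^{[k]}$ through layers $1,\dots,j-1$ for each prescribed $k$, and undo the scaling in $W_j$. In all cases, place the generating network in layers $j,\dots,j+D-1$. If hidden layers remain, send $\delta$ times its output through them and undo the scaling in the output layer. Unused weights are zero.
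\end{proof}

\section{Feature selection for neural networks}

Let $\mc B\subset\{2,\dots,D+\Delta\}$ be a set of hidden layers, possibly empty, and let $B\ge\max\{1,\|\alpha^*\|_\infty\}$. The weight space $\mc W$ consists of all $\alpha$ such that $W_\ell$ has entries in $[-B,B]$ for $\ell\in\mc B$. All other weights, including the output layer, and all biases are free. Put
\[
R_n(\alpha)=\frac1n\sum_{i=1}^n(Y_i-f_\alpha(X_i))^2,\qquad r_n=\sqrt{\frac{\log n}{n}}.
\]

\subsection{Empirical risk minimizer and Group Lasso}

Given $\lambda_n\ge0$ and penalty weights $\omega_k\in(0,\infty]$, let
\[
Q_n(\alpha)=R_n(\alpha)+\lambda_n\sum_{k=1}^d\omega_kN_k(\alpha),
\]
with $\infty\cdot0=0$. The infimum over $\mc W$ need not be attained. We therefore consider any random $\alpha_n\in\mc W$ such that
\begin{equation}\label{eq:est}
Q_n(\alpha_n)\le\inf_{\mc W}Q_n+O_P(r_n^2).
\end{equation}
Exact minimizers qualify whenever they exist. The choice $\lambda_n=0$ gives the empirical risk minimizer (ERM) $\hat\alpha_n$. The choice $\lambda_n>0$, $\omega_k=1$ gives the Group Lasso $\bar\alpha_n$, whose penalty we denote by $L(\alpha)=\sum_kN_k(\alpha)$.

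\subsection{Adaptive Group Lasso}

Fix $\gamma>0$. The Group Lasso + Adaptive Group Lasso estimate $\tilde\alpha_n$ is defined by \eqref{eq:est} with $\omega_k=N_k(\bar\alpha_n)^{-\gamma}$ and with a constant $\zeta_n>0$ in place of $\lambda_n$. The ERM + Adaptive Group Lasso uses $\omega_k=N_k(\hat\alpha_n)^{-\gamma}$.

An approximate minimizer need not have exact zeros, so we select by a cut-off, as in the experiments of \cite{scardapane,dinhA}. An estimate $\alpha_n$ is \emph{consistent with cut-off $\tau_n$} if $\{k:N_k(\alpha_n)>\tau_n\}=S$ with probability tending to one.

\section{Consistent feature selection with unbounded weights}

We first study the initial estimates at the correct depth, and then turn to selection at every depth.

\subsection{Convergence of the ERM and the Group Lasso}

Write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. The following lemma is proved in the Appendix.

\begin{Lemma}[Generalization bound]\label{lem:gen}
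There is $C$ such that, with probability tending to one, for all $\alpha$ and all $s>0$,
\[
R_n(\alpha)-R_n(\alpha^*)\ge\tfrac12\|g_\alpha\|_n^2-Cr_n^2,\qquad
P_X(|g_\alpha|>s)\le\frac{\|g_\alpha\|_n^2}{s^2}+Cr_n.
\]
In particular, $\rho(\alpha)\le2\|g_\alpha\|_n$ for all $\alpha$ with probability tending to one.
\end{Lemma}

\begin{Theorem}[Convergence at the correct depth]\label{thm:gl}
Let $\Delta=0$ and $H_\ell\ge H_\ell^*$ for all $\ell$. The set $\mc B$ may be empty.
\begin{itemize}
\item[(i)] If $a_n:=\lambda_n+r_n^2/\lambda_n\to0$, then
\[
N_k(\bar\alpha_n)=N_k(\alpha^*)+O_P(a_n)\qquad\text{for all }k.
\]
Up to order and signs, the first-layer nodes of $\bar\alpha_n$ satisfy $\theta_i=\theta_i^*+O_P(r_n+\lambda_n)$ for $i\le H_1^*$, and the remaining rows of $W_1$ are $O_P(\sqrt{a_n})$.
\item[(ii)] If $H_1=H_1^*$, then $N_k(\hat\alpha_n)=N_k(\alpha^*)+O_P(r_n)$ for all $k$.
\end{itemize}
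\end{Theorem}

\begin{proof}
Let $\alpha_n$ satisfy \eqref{eq:est} with $\omega_k=O_P(1)$ for $k\in S$. The generating network, padded with zeros, belongs to $\mc W$. Comparing with it and using Lemma \ref{lem:gen} gives
\[
\tfrac12\|g_{\alpha_n}\|_n^2+\lambda_n\sum_k\omega_k\big(N_k(\alpha_n)-N_k(\alpha^*)\big)\le O_P(r_n^2).
\]
The differences in the sum are nonnegative for $k\notin S$. For $k\in S$, they are at least $-C\|g_{\alpha_n}\|_n$ by Corollary \ref{cor}(ii). Replacing them by their absolute values thus costs at most $O_P(\lambda_n)\|g_{\alpha_n}\|_n$, and Young's inequality yields
\begin{equation}\label{eq:basic}
\|g_{\alpha_n}\|_n^2+\lambda_n\sum_k\omega_k\,|N_k(\alpha_n)-N_k(\alpha^*)|=O_P(r_n^2+\lambda_n^2).
\end{equation}

For the Group Lasso, this proves the first claim and shows $\rho(\bar\alpha_n)=O_P(r_n+\lambda_n)$. Suppose $|J_i|\ge2$, and choose $k$ with $W_1^{*[i,k]}\ne0$. By \eqref{eq:vi},
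\[
N_k(\bar\alpha_n)^2\ge N_k(\alpha^*)^2+\tfrac18|W_1^{*[i,k]}|^2-C\rho(\bar\alpha_n),
\]
which has probability tending to zero. So every $J_i$ is a singleton with probability tending to one, and Corollary \ref{cor}(i) gives the rate for these nodes. Subtracting their contribution from $N_k(\bar\alpha_n)^2$ leaves $O_P(a_n)$, which bounds the remaining rows.

For the ERM, \eqref{eq:basic} gives $\rho(\hat\alpha_n)=O_P(r_n)$. If $H_1=H_1^*$, the $J_i$ are singletons that exhaust the layer, and Corollary \ref{cor}(i) proves (ii).
\end{proof}

With $\lambda_n=r_n$, the Group Lasso therefore estimates every column norm at the rate $r_n$. It is consistent with any cut-off $\tau_n\to0$ such that $\tau_n/r_n\to\infty$.

\subsection{Feature selection consistency}

The adaptive step allows a much smaller cut-off.

\begin{Theorem}[Adaptive Group Lasso at the correct depth]\label{thm:agl}
In the setting of Theorem \ref{thm:gl}(i), suppose $\tilde a_n:=\zeta_n+r_n^2/\zeta_n\to0$. Then
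\[
N_k(\tilde\alpha_n)=N_k(\alpha^*)+O_P(\tilde a_n)\ \ (k\in S),\qquad N_k(\tilde\alpha_n)=O_P(\tilde a_na_n^\gamma)\ \ (k\notin S).
\]
In particular, for $\lambda_n=\zeta_n=r_n$, the Group Lasso + Adaptive Group Lasso is consistent with any cut-off $\tau_n\to0$ such that $\tau_n/r_n^{1+\gamma}\to\infty$. If $H_1=H_1^*$, the same holds for the ERM + Adaptive Group Lasso, with $r_n$ in place of $a_n$.
\end{Theorem}

\begin{proof}
By Theorem \ref{thm:gl}, $\omega_k$ converges in probability to $N_k(\alpha^*)^{-\gamma}$ for $k\in S$, and $1/\omega_k=O_P(a_n^\gamma)$ for $k\notin S$. Apply \eqref{eq:basic} with $\zeta_n$ in place of $\lambda_n$.
\end{proof}

We can now say exactly which layers have to be bounded.

\begin{Theorem}[Feature selection at any depth]\label{thm:iff}
Let $\Delta\ge0$, and let all widths be at least $\max\{d,H_1^*,\dots,H_D^*\}$. Suppose that $\lambda_n$, $\zeta_n$, $r_n^2/\lambda_n$ and $r_n^2/\zeta_n$ tend to zero.
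\begin{itemize}
\item[(i)] If $\{2,\dots,\Delta+1\}\subset\mc B$, there is $\tau_0>0$ such that the Group Lasso and the Group Lasso + Adaptive Group Lasso are consistent with every fixed cut-off $\tau\in(0,\tau_0)$.
\item[(ii)] Otherwise, for every fixed $\tau>0$, both procedures miss a significant input with probability tending to one. Moreover, the Group Lasso condition \eqref{eq:est} is met by networks with $N_1=\dots=N_d=1/n$, whose inputs no cut-off can separate.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $E(\alpha)=\int\min\{1,|g_\alpha|\}\,dP_X$ and
\[
\Lambda=\lim_{s\downarrow0}\ \inf\{L(\alpha):\alpha\in\mc W,\ E(\alpha)\le s\}.
\]
Lemma \ref{lem:relay} with $j=1$ shows that $\Lambda<\infty$. There is a sequence in $\mc W$ whose penalties tend to $\Lambda$ and whose errors tend to zero almost everywhere on $\mc X$. Almost surely, these errors tend to zero at every sample point. Hence $\inf Q_n\le R_n(\alpha^*)+\lambda_n\Lambda$ for the Group Lasso, and Lemma \ref{lem:gen} gives
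\[
\tfrac12\|g_{\bar\alpha_n}\|_n^2+\lambda_nL(\bar\alpha_n)\le\lambda_n\Lambda+O_P(r_n^2).
\]
Using Lemma \ref{lem:gen} again, we obtain
\begin{equation}\label{eq:Lambda}
L(\bar\alpha_n)\le\Lambda+o_P(1),\qquad E(\bar\alpha_n)=o_P(1),\qquad\rho(\bar\alpha_n)=o_P(1).
\end{equation}

(i) We claim that $\liminf_m\sum_{k\in S}N_k(\alpha_m)\ge\Lambda$ for every sequence in $\mc W$ with $E(\alpha_m)\to0$. Pass to a subsequence that attains the lower limit and whose errors tend to zero almost everywhere. By Fubini's theorem, we can fix the non-significant coordinates so that the errors tend to zero for almost all values of the significant ones. Absorb the fixed coordinates into $b_1$. The new networks lie in $\mc W$, have penalty $\sum_{k\in S}N_k(\alpha_m)$, and still satisfy $E\to0$. This proves the claim.

Together with \eqref{eq:Lambda}, the claim gives $N_k(\bar\alpha_n)=o_P(1)$ for $k\notin S$. Since $W_2,\dots,W_{\Delta+1}$ are bounded, Corollary \ref{cor}(iii) provides $\tau_0>0$ such that $N_k(\alpha)\ge\tau_0$ whenever $k\in S$, $\alpha\in\mc W$ and $\rho(\alpha)\le\rho_0$. So the Group Lasso is consistent.

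It follows that $\omega_k=O_P(1)$ for $k\in S$ and $\omega_k\to\infty$ in probability for $k\notin S$. Comparing $\tilde\alpha_n$ with $\alpha_{1,\delta}$ and letting $\delta\to0$ gives
\[
\tfrac12\|g_{\tilde\alpha_n}\|_n^2+\zeta_n\sum_k\omega_kN_k(\tilde\alpha_n)=O_P(\zeta_n).
\]
Thus $\rho(\tilde\alpha_n)=o_P(1)$ and $N_k(\tilde\alpha_n)=o_P(1)$ for $k\notin S$, so $\tilde\alpha_n$ is consistent too.

(ii) Choose $j\in\{2,\dots,\Delta+1\}\setminus\mc B$. The networks $\alpha_{j,\delta}$ lie in $\mc W$. Hence $\Lambda=0$, and $L(\bar\alpha_n)=o_P(1)$ by \eqref{eq:Lambda}.

In the adaptive step, an input $k\in S$ with $\omega_k=\infty$ is missed. If there is no such input, we compare with $\alpha_{j,\delta}$, supported on $S$, and let $\delta\to0$. This gives $\sum_k\omega_kN_k(\tilde\alpha_n)=O_P(r_n^2/\zeta_n)$ on that event. Every $\omega_k$ tends to infinity in probability, so all inputs are then missed.

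Finally, take $\alpha_{j,1/n}$ with all column norms equal to $1/n$. Its Group Lasso objective is $R_n(\alpha^*)+O_P(1/n)$. By Lemma \ref{lem:gen}, $\inf Q_n\ge R_n(\alpha^*)-Cr_n^2$ with probability tending to one, so \eqref{eq:est} holds.
\end{proof}

\section*{Discussions and future work}

Extra width and extra depth affect feature selection differently. At any fixed width, the first-layer norms of a Group Lasso fit of the correct depth converge to the true ones, with no control on the other layers. Each extra layer adds exactly one weight matrix that must be bounded, and these matrices are the ones closest to the input.

The activation function matters. For the ReLU, Corollary \ref{cor}(ii) fails by homogeneity. Analyticity is not sufficient for rigidity either. For the softplus $\sigma(z)=\log(1+e^z)$, the function $\sigma(\sigma(x+b)+c)-b-c$ equals $\sigma(\sigma(x))$ whenever $2e^b=1+e^{-c}$, so Corollary \ref{cor}(i) fails.

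Our results concern a fixed architecture and approximate global minimizers, and the constants are not explicit. They cannot be uniform in the width, because networks of growing width approximate every polynomial with arbitrarily small first-layer weights. It remains open how fast the width may grow with $n$, and what the rates are when $\Delta\ge1$.

\begin{thebibliography}{99}
\bibitem{adh} M. Aschenbrenner, L. van den Dries and J. van der Hoeven. \emph{Asymptotic Differential Algebra and Model Theory of Transseries}. Princeton University Press, 2017.
\bibitem{bioli} I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{dinhA} V. Dinh and L. S. T. Ho. Consistent feature selection for neural networks via Adaptive Group Lasso. arXiv:2006.00334, 2020.
\bibitem{dinhB} V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. \emph{NeurIPS}, 2020.
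\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem{feng} J. Feng and N. Simon. Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592, 2017.
\bibitem{fukumizu} K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9, 1996.
\bibitem{grohs} P. Grohs and M. Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{li} G. Li, G. Wang and J. Ding. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267, 2023.
\bibitem{petersen} P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.
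\bibitem{ros72} M. Rosenlicht. Integration in finite terms. \emph{Amer. Math. Monthly} 79, 1972.
\bibitem{ros83} M. Rosenlicht. Hardy fields. \emph{J. Math. Anal. Appl.} 93, 1983.
\bibitem{scardapane} S. Scardapane, D. Comminiello, A. Hussain and A. Uncini. Group sparse regularization for deep neural networks. \emph{Neurocomputing} 241, 2017.
\bibitem{sussmann} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.
\bibitem{tan} Z. Tan, L. Li and H. Lin. Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041, 2026.
\bibitem{vlacic} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376, 2021.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
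\bibitem{grip} B. J. Zou and L. Tian. GRIP2: A robust and powerful deep knockoff method for feature selection. arXiv:2602.00218, 2026.
\bibitem{zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\end{thebibliography}

\appendix
\section{Proofs}

We use two known results.
\begin{itemize}
\item[(F1)] The real field with exponentiation is o-minimal \cite{wilkie}. Consequently, the members of a family of sets definable in it have a uniformly bounded number of connected components, and the family has finite VC dimension \cite[Chapters 3 and 5]{vdd}. Networks of a fixed architecture and their derivatives are definable jointly in the input and the weights.
\item[(F2)] A \emph{Hardy field} is a field of germs of real functions that is closed under differentiation. It is ordered by eventual sign. Every Hardy field is contained in a real closed Hardy field that contains $\R$ and is closed under exponentiation and taking antiderivatives \cite{ros83}. We use germs at $0^+$, which correspond to germs at $+\infty$ under $t\mapsto1/t$.
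\end{itemize}
Several techniques below also have earlier sources. Reducing differential operators modulo a valuation is standard in asymptotic differential algebra \cite{adh}. The arguments on antiderivatives and pole orders follow Liouville's theory of integration \cite{ros72}. Recognizing nodes by their poles goes back to \cite{fefferman}. Colliding nodes of a shallow network are expanded in derivatives of tanh in \cite{bioli}.

\subsection{Reduction to a curve}

\begin{Lemma}\label{lem:curve}
Let $A_m\subset\mc X$ belong to one definable family and satisfy $P_X(A_m)\ge\eta>0$. Let $\varphi:\R\to\R^d$ be polynomial, and let $Z\subset\R^d$ be a null set. There are $a\notin Z$, $t_0\in\R$, $\delta>0$ and a subsequence along which
\[
x(t):=a+\varphi(t_0+t)\in A_m\qquad\text{for all }t\in(0,\delta).
\]
\end{Lemma}

\begin{proof}
By absolute continuity, the Lebesgue measures $|A_m|$ are bounded away from zero. Let $I_m(a)=\{t\in[0,1]:a+\varphi(t)\in A_m\}$. The functions $a\mapsto|I_m(a)|$ are bounded by $1$, vanish outside a fixed bounded set, and have integral $|A_m|$. By the reverse Fatou lemma, $\limsup_m|I_m(a)|>0$ for some $a\notin Z$. By (F1), along a subsequence, $I_m(a)$ contains an interval of length bounded away from zero. Along a further subsequence, these intervals have a common subinterval.
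\end{proof}

\subsection{Limits of networks along a curve}\label{sec:limits}

Fix a sequence of weights $\alpha_m$, a polynomial curve $x(t)$, and a nonprincipal ultrafilter $\mc U$ on the indices $m$. The phrase ``almost all $m$'' and all limits in $m$ refer to $\mc U$. Sequences of real meromorphic functions of $t\in\R$, identified when they agree for almost all $m$, form a differential field. Let $K$ be the subfield given by sequences of real numbers.

Each pre-activation of the networks $\alpha_m$, evaluated at $x(t)$, is an element of this field. So is each pre-activation of $\alpha^*$, as a constant sequence. Let $\F$ be the subfield generated by $K$, $t$ and the elements $e^{\beta z}$, where $z$ ranges over the hidden pre-activations of both networks. Since
\begin{equation}\label{eq:psi}
\psi(z)=c_2z^\kappa\Big(1-\frac2{1+e^{\beta z}}\Big),
\end{equation}
each pre-activation is a rational function over $K$ of $t$ and the exponentials from earlier layers. Hence $\F$ is closed under $\partial=d/dt$. For $y\ne0$ we write $y^\dagger=y'/y$.

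A property holds \emph{near $0$} if, for some $\delta>0$, it holds on each compact subinterval of $(0,\delta)$ for almost all $m$. Let $y=(y_m)\in\F$ be nonzero. By (F1), $y_m$ has a bounded number of zeros and poles. Taking $\delta$ below all their positive limits shows that $y$ is finite and of constant sign near $0$. Applying this to $y'$ and $y''$, we see that near $0$ every element of $\F$ is monotone, and is convex or concave.

Define $\bar y(t)=\lim_my_m(t)\in[-\infty,\infty]$. Then $|\bar y|$ is monotone for small $t>0$. So, as a germ at $0^+$, it is identically zero, identically infinite, or finite and nowhere zero. Let
\[
\mc O=\{y\in\F:\bar y\text{ is finite}\},\qquad\mm=\{y\in\F:\bar y=0\}.
\]
If $y\notin\mc O$, then $1/y\in\mm$. Thus $\mc O$ is a valuation ring with maximal ideal $\mm$. By a \emph{unit} we mean an element of $\mc O\setminus\mm$. Write $y\preceq w$ if $y\in w\,\mc O$. Any two elements of $\F$ are comparable under $\preceq$.

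\begin{Lemma}\label{lem:val}
If $y\in\mc O$, then $y'\in\mc O$ and $\overline{y'}=(\bar y)'$. If $y\in\F$ is nonzero and $y^\dagger\in\mc O$, then $y$ is an element of $K$ times a unit.
\end{Lemma}

\begin{proof}
Let $y\in\mc O$. By convexity or concavity, $y_m'(t)$ lies between two difference quotients of $y_m$, so $y'\in\mc O$. Likewise $y''\in\mc O$. Since $y_m''$ is monotone, it is bounded on each compact subinterval of $(0,\delta)$, uniformly for almost all $m$. We may therefore pass to the limit in $|y_m(t+h)-y_m(t)-hy_m'(t)|\le Ch^2$.

If $y^\dagger\in\mc O$, then $y_m^\dagger$ is locally uniformly bounded in the same way. For a fixed small $t_1>0$, the ratio $y_m(t)/y_m(t_1)=\exp\int_{t_1}^ty_m^\dagger$ then has a finite positive limit.
\end{proof}

For a subfield $F\subset\F$, let $\bar F=\{\bar y:y\in F\cap\mc O\}$. By Lemma \ref{lem:val}, $\bar\F$ is a Hardy field. Extend it to a field $\mc H$ as in (F2). Inside $\mc H$, define differential fields as follows:
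\begin{itemize}
\item $\mc M_0=\R(t)$;
\item $\mc L_\ell$ is the closure of $\mc M_\ell$ under adjoining antiderivatives and algebraic elements;
\item $\mc M_{\ell+1}=\mc L_\ell(e^y:y\in\mc L_\ell)$.
\end{itemize}
Informally, $\mc L_\ell$ consists of the germs that need at most $\ell$ nested exponentials.

\subsection{Limits do not increase depth}

Call $y$ \emph{split over} a differential field $F$ if
\begin{equation}\label{eq:split}
(\partial-p_s)\cdots(\partial-p_1)\,y=0\qquad\text{for some }s\ge0\text{ and }p_1,\dots,p_s\in F.
\end{equation}
Suppose $E_1^\dagger,\dots,E_r^\dagger\in F$. Then every element of $F[E_1,\dots,E_r]$ is split over $F$. Indeed, if $cE^\mu$ is one of its terms, applying $\partial-(cE^\mu)^\dagger$ removes that term and multiplies each other term by an element of $F$. This procedure gives
\begin{equation}\label{eq:pi}
p_i=q_i^\dagger+(E^{\mu_i})^\dagger\qquad\text{with }q_i\in F\setminus\{0\}.
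\end{equation}

\begin{Lemma}\label{lem:split}
Let $F\subset\F$ be a differential subfield, and let $y\in\F$ satisfy \eqref{eq:split}.
\begin{itemize}
\item[(i)] If $y\ne0$, then $y^\dagger\in F+\mc O$. If also all $p_i\in\mc O$, then $y^\dagger\in\mc O$.
\item[(ii)] Let $q\in\F$ be nonzero, with $q^\dagger=p+u$, $p\in F$, $u\in\mc O$. If $y/q\in\mc O$, then $e^{\int\bar u}\cdot\overline{y/q}$ is split over $\bar F$. In particular, if $y\in\mc O$, then $\bar y$ is split over $\bar F$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) We use induction on $s\ge1$. Put $w=y^\dagger-p_1$. If $w\in\mc O$, which includes the case $s=1$, both claims hold. Suppose $w\notin\mc O$. The nonzero element $wy=(\partial-p_1)y$ satisfies an equation with $s-1$ factors. Hence
\[
w^\dagger+w+p_1=(wy)^\dagger=p+u\qquad\text{with }p\in F,\ u\in\mc O,
\]
and we can take $p=0$ if all $p_i\in\mc O$. Now $w^\dagger/w=-(1/w)'\in\mm$, so
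\[
p-p_1=w\,(1+w^\dagger/w-u/w)
\]
is $w$ times a unit. This is impossible if $p=0$ and $p_1\in\mc O$, which proves the second claim. In general it gives $w^\dagger\in(p-p_1)^\dagger+\mc O$, and so $y^\dagger=p+u-w^\dagger\in F+\mc O$.

(ii) Put $\nabla=\partial+u$. Then $y/q$ is annihilated by the product of the operators $\nabla+p-p_i$. For $h\in F$, let $A_h=\nabla+h$ if $h\in\mc O$, and $A_h=h^{-1}\nabla+1$ otherwise. For nonzero $c\in F$ we have the operator identity $(\nabla+h)\,c=c\,(\nabla+h+c^\dagger)$. Using it from right to left, we rewrite the product as $c\,A_{h_s}\cdots A_{h_1}$ with $c\ne0$ and $h_i\in F$. Thus $A_{h_s}\cdots A_{h_1}(y/q)=0$.

Each $A_h$ preserves $\mc O$, and acts on limits either as $\partial+\bar u+\bar h$ or as the identity. Conjugation by $e^{\int\bar u}$ turns $\partial+\bar u$ into $\partial$, which proves the claim. For the last statement, take $q=1$ and $p=u=0$.
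\end{proof}

Call a subfield of $\F$ \emph{flat} if it contains $K$ and each of its nonzero elements is an element of $K$ times a unit. Dividing a polynomial by its largest coefficient shows that $K(t)$ is flat and that $\overline{K(t)}=\R(t)\subset\mc L_0$.

\begin{Lemma}\label{lem:depth}
Let $K\subset F\subset\F$ be a differential subfield with $\bar F\subset\mc L_\ell$. Let $G=F(E_1,\dots,E_r)\subset\F$, where all $E_j^\dagger\in F$.
\begin{itemize}
\item[(i)] We have $\bar G\subset\mc L_{\ell+1}$.
\item[(ii)] If $F$ is flat and all $E_j^\dagger\in\mm$, then $G$ is flat and $\bar G\subset\mc L_\ell$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) An element $v\in\mc H$ that is split over $\mc L_\ell$ lies in $\mc L_{\ell+1}$. This follows by induction on the number of factors, because $(\partial-p)v=e^{\int p}(e^{-\int p}v)'$ and $e^{\int p}\in\mc M_{\ell+1}$ for $p\in\mc L_\ell$.

Let $y/q\in\mc O$ with $y,q\in F[E_1,\dots,E_r]$. By Lemma \ref{lem:split}(i), $q^\dagger=p+u$ with $p\in F$ and $u\in\mc O$. Lemma \ref{lem:split}(ii), applied to $y$ and to $q$, shows that $e^{\int\bar u}\cdot\overline{y/q}$ and $e^{\int\bar u}$ are split over $\mc L_\ell$. Their ratio lies in $\mc L_{\ell+1}$.

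(ii) Let $y\in F[E_1,\dots,E_r]$ be nonzero. Since $F$ is flat, we can take the $q_i$ in \eqref{eq:pi} to be units. Then $p_i\in\mc O$ and $\bar p_i=\bar q_i^{\,\dagger}$. By Lemmas \ref{lem:split}(i) and \ref{lem:val}, $y=cv$ with $c\in K$ and $v$ a unit. The germ $\bar v$ is annihilated by the product of the operators $\partial-\bar q_i^{\,\dagger}=\bar q_i\,\partial\,\bar q_i^{-1}$. Since $\bar q_i\in\mc L_\ell$ and $\mc L_\ell$ is closed under antiderivatives, $\bar v\in\mc L_\ell$. Taking quotients of such elements proves both claims.
\end{proof}

\subsection{The depth of the generating network}

\begin{Lemma}\label{lem:descent}
If $Y\in\mc L_\ell$ is nonzero and $Y^\dagger\in\mc M_\ell$, then $Y^r\in\mc M_\ell$ for some integer $r\ge1$.
\end{Lemma}

\begin{proof}
The element $Y$ lies in a finite tower over $\mc M_\ell$ whose steps $F\subset F(\vartheta)$ have $\vartheta$ algebraic over $F$ or $\vartheta'\in F$. It suffices to show that if $Y\in F(\vartheta)$ and $Y^\dagger\in F$, then a positive power of $Y$ lies in $F$.

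Suppose $\vartheta$ is algebraic, and let $Y^r+\dots+a_0=0$ be the minimal equation of $Y$ over $F$. Its derivative is a polynomial equation for $Y$ over $F$ of degree at most $r$, so it is $rY^\dagger$ times the minimal one. Hence $a_0^\dagger=rY^\dagger$, and $Y^r/a_0\in\R$.

Otherwise $\vartheta$ is transcendental and $\vartheta'\in F$. Write $Y=aP(\vartheta)/Q(\vartheta)$ with $a\in F$ and $P,Q$ monic. Differentiation lowers the degree of a monic polynomial in $\vartheta$, so $Y^\dagger-a^\dagger$ is a proper rational function of $\vartheta$. It also lies in $F$, so it vanishes, and $Y/a\in\R$.
\end{proof}

\begin{Lemma}\label{lem:poles}
Let $\ell\ge1$ and $\mc L=\mc L_{\ell-1}$. Let $\xi_1,\dots,\xi_r\in\mc L$ satisfy $e^{\beta\xi_i}\notin\mc L$, and $\xi_i\ne\pm\xi_j$ for $i\ne j$. Consider a finite sum
\[
y=a_0+\sum_{i}\sum_{\nu\ge0}a_{i\nu}\,\psi^{(\nu)}(\xi_i)
\]
with coefficients in $\mc L$ and some $a_{i\nu}\ne0$. Then $y\in\mc M_\ell\setminus\mc L$, $y$ is not split over $\mc L$, and $e^{\beta y}\notin\mc L_\ell$.
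\end{Lemma}

\begin{proof}
By \eqref{eq:psi}, $y\in\mc M_\ell$. Discard the indices $i$ for which all $a_{i\nu}$ vanish. Let $\Gamma$ be any finitely generated subgroup of $\{e^v:v\in\mc L\}$ that contains the elements $E_i=e^{\beta\xi_i}$. Since $\mc L$ is algebraically closed in $\mc H$, the group $\Gamma/(\Gamma\cap\mc L)$ is torsion-free. Let $T_1,\dots,T_s\in\Gamma$ represent a basis of it.

\emph{Step 1: differentiation raises pole orders.} Differentiation multiplies each term $aT^\mu$, with $a\in\mc L\setminus\{0\}$ and $\mu\in\mathbb Z^s$, by its logarithmic derivative, which lies in $\mc L$. Terms with different $\mu$ have different logarithmic derivatives, since otherwise their ratio would be real. A shortest nontrivial linear relation among the $T^\mu$ could therefore be shortened by differentiating it. So $\mc L[T^{\pm1}]$ is a Laurent polynomial ring.

If a nonzero $P$ in this ring divides $P'$, comparing highest and lowest degrees in each variable shows that $P'/P\in\mc L$. Then $P$ has only one term. Hence no prime $P$ divides $P'$. Two facts follow for every prime $P$ and every nonzero $v\in\mc L(T)$:
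\begin{itemize}
\item if $v$ has a pole along $P$, then $v'$ has a pole of order exactly one higher;
\item $v^\dagger$ has at most a simple pole along $P$.
\end{itemize}

\emph{Step 2: $y$ has a pole.} Write $E_j=\gamma_jT^{\mu_j}$, where $\gamma_j\in\mc L$ is positive and $\mu_j\ne0$. Choose $i$ with $\|\mu_i\|$ maximal, and write $\mu_i=N\mu$ with $\mu$ primitive and $N\ge1$. The element $U=E_i^{1/N}$ is a positive $\mc L$-multiple of $T^\mu$. Since $\mu$ extends to a basis of $\mathbb Z^s$, we may use $U$ as one of the Laurent variables.

Let $\omega=\exp(\pi\sqrt{-1}/N)$, and let $P$ be its minimal polynomial over $\R$, evaluated at $U$. Since $\mc L$ is ordered, $P$ is prime. It divides $1+E_i=1+U^N$ exactly once. Suppose it divides $1+E_j$. Substituting $U=\omega$ shows that $E_j$ involves no other variable. Thus $E_j=\gamma U^{N'}$ with $\gamma>0$, $|N'|\le N$ and $\gamma\omega^{N'}=-1$. This forces $|N'|=N$ and $\gamma=1$. Hence $\xi_j=\pm\xi_i$, so $j=i$.

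The function $\psi^{(\nu)}(z)$ is a polynomial of degree $\nu+1$ in $1/(1+e^{\beta z})$ with coefficients in $\R[z]$. Its leading coefficient is a nonzero multiple of $z^\kappa$, and $\xi_i\ne0$. So $y$ has a pole of order $\nu+1$ along $P$, where $\nu$ is the largest index with $a_{i\nu}\ne0$.

\emph{Step 3: conclusion.} Since $y$ has a pole, $y\notin\mc L$. Each operator $\partial-p$ with $p\in\mc L$ raises the order of this pole, so $y$ is not split. If $e^{\beta y}\in\mc L_\ell$, Lemma \ref{lem:descent} puts a positive power $v$ of it in $\mc M_\ell$. Choose $\Gamma$ so large that $v\in\mc L(T)$. Then $v^\dagger$ has at most simple poles. But it is a nonzero real multiple of $y'$, which has a pole of order at least two.
\end{proof}

In the next lemma, functions of $x$ are identified with their germs along the curve $x(t)$, and $\mathbf e_k$ is the $k$-th coordinate vector.

\begin{Lemma}\label{lem:teacher}
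\leavevmode
\begin{itemize}
\item[(i)] Suppose $x(t)$ lies in no affine hyperplane, and let $1\le\ell\le D$. Then $z_\ell^{*[i]}\in\mc L_{\ell-1}$, $\exp(\beta z_\ell^{*[i]})\notin\mc L_{\ell-1}$, and $z_\ell^{*[i]}\ne\pm z_\ell^{*[j]}$ for $i\ne j$.
\item[(ii)] There is a null set $Z$, depending only on $\alpha^*$, with the following property. If $k\in S$, $a\notin Z$ and $x(t)=a+(t_0+t)\mathbf e_k$, then $f_{\alpha^*}\notin\mc L_{D-1}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) By irreducibility, the $z_1^{*[i]}$ are nonconstant polynomials, distinct up to sign. The logarithmic derivative of a nonzero rational function vanishes at infinity, so it is never a nonzero polynomial. Lemma \ref{lem:descent} therefore gives $\exp(\beta z_1^{*[i]})\notin\mc L_0$.

Suppose the claim holds for layer $\ell<D$. Each $z_{\ell+1}^{*[i]}$ is an element of $\mc L_{\ell-1}$ plus $\sum_jW_{\ell+1}^{*[i,j]}\psi(z_\ell^{*[j]})$, and this row of weights is nonzero. Lemma \ref{lem:poles} gives the first two claims for layer $\ell+1$. If two of these pre-activations agree up to a sign, the same lemma shows that their rows agree up to that sign. Then so do their biases, contradicting irreducibility.

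(ii) By (i), none of the analytic functions $z_\ell^{*[i]}\pm z_\ell^{*[j]}$, $i\ne j$, vanishes identically on $\R^d$. Let $Z$ be the union of their zero sets. Along a line through $a\notin Z$, the pre-activations in each layer are then distinct up to sign.

Call a node \emph{reachable} if a path of nonzero weights leads to it from input $k$. The other nodes are constant along the line. The induction in (i), restricted to reachable nodes, shows that a reachable node of layer $\ell$ has $z_\ell^{*[i]}\in\mc L_{\ell-1}$ and $\exp(\beta z_\ell^{*[i]})\notin\mc L_{\ell-1}$. The output is reachable, because $k\in S$ and every hidden node has a nonzero outgoing weight. Lemma \ref{lem:poles} with $\ell=D$ completes the proof.
\end{proof}

\subsection{Removing one layer}

\begin{Lemma}\label{lem:layer}
Let $K\subset F\subset\F$ be a differential subfield with $\bar F\subset\mc L=\mc L_{\ell-1}$. Let
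\[
G=a_0+\sum_{j=1}^sa_j\psi(z_j),\qquad a_j,z_j\in F,\quad e^{\beta z_j}\in\F.
\]
Call $j$ \emph{active} if $z_j\in\mc O$ and $e^{\beta\bar z_j}\notin\mc L$, and assume that no two active indices have opposite limits. Partition the active indices into \emph{clusters} according to the germ $\bar z_j$. Then, for every cluster $J$ and every polynomial $P$ with coefficients in $\mc O$,
\[
\sum_{j\in J}a_jP(z_j)\preceq G.
\]
\end{Lemma}

\begin{proof}
After merging equal $z_j$, we may assume that they are distinct. Let the cluster $J$ consist of the elements $v_0,\dots,v_r$, with common limit $\xi_J$. Put $P_{J,\nu}(v)=\prod_{i<\nu}(v-v_i)$ for $0\le\nu\le r$. Newton's interpolation formula gives
\[
\sum_{j\in J}a_j\psi(z_j)=\sum_{\nu=0}^rb_{J,\nu}\Psi_{J,\nu},\qquad b_{J,\nu}=\sum_{j\in J}a_jP_{J,\nu}(z_j)\in F,
\]
where $\Psi_{J,\nu}=\psi[v_0,\dots,v_\nu]\in\F$ is a divided difference. By the mean value theorem for divided differences, $\Psi_{J,\nu}\in\mc O$ and its limit is $\psi^{(\nu)}(\xi_J)/\nu!$. By successive division, any $P$ over $\mc O$ agrees at $v_0,\dots,v_r$ with an $\mc O$-linear combination of the $P_{J,\nu}$. So it suffices to show that all $b_{J,\nu}\preceq G$.

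Suppose not, and let $b$ be largest under $\preceq$ among the $b_{J,\nu}$ of all clusters. Then $b\ne0$ and $G/b\in\mm$. Let $G_0$ be the sum of $a_0$ and the inactive terms. We have $G_0/b\in\mc O$ and
\begin{equation}\label{eq:rest}
\overline{G_0/b}=-\sum_{J,\nu}\overline{b_{J,\nu}/b}\ \frac{\psi^{(\nu)}(\xi_J)}{\nu!},
\end{equation}
where the coefficients lie in $\mc L$ and are not all zero.

For an inactive $j$, put $E_j=e^{\beta z_j}$ if $z_j\in\mc O$. Otherwise put $E_j=e^{\pm\beta z_j}$, with the sign for which $\bar E_j=0$. In both cases $E_j\in\mc O$, $\bar E_j\in\mc L$ and $\bar E_j\ge0$. So the product $Q=\prod(1+E_j)$ over the inactive indices has a nonzero limit in $\mc L$.

By \eqref{eq:psi} and the parity of $\psi$, the element $QG_0/b\in\mc O$ is a polynomial in the $E_j$ over $F$. It is therefore split over $F$, and its limit is split over $\mc L$ by Lemma \ref{lem:split}(ii). But this limit is $\bar Q$ times \eqref{eq:rest}, which is not split by Lemma \ref{lem:poles}.
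\end{proof}

\subsection{Theorem \ref{thm:rigid}}

\paragraph{Part (a).} Suppose the claim fails for some node. Then there are weights $\alpha_m$ such that \eqref{eq:rigid}, with $C=m$, fails on a set $A_m\subset\mc X$ of measure greater than $\eta$. Apply Lemma \ref{lem:curve} with $\varphi(t)=(t,t^2,\dots,t^d)$. Carry out the construction of Section \ref{sec:limits} for the resulting subsequence and curve. This curve lies in no hyperplane. Let $g\in\F$ be the error along it. Since the left side of \eqref{eq:rigid} is at most $1$, we have $g\in\mm$.

Let $F_\ell$ be generated over $K(t)$ by the exponentials from layers $1,\dots,\ell$ of both networks. By Lemma \ref{lem:depth}(i), $\bar F_\ell\subset\mc L_\ell$. Let $V_\ell$ be the $K$-span of $1$ and the components of $h_\ell$ in the trained network. Call layer $\ell$ \emph{decoded} if for each $i$ there is $y\in V_{\ell-1}$ with $y-z_\ell^{*[i]}\preceq g$. The output layer $D+1$ is decoded, with $y=f_\alpha$.

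Suppose layer $\ell+1$ is decoded, where $1\le\ell\le D$. Fix a node $i$ in layer $\ell$ of $\alpha^*$, and write $z^*=z_\ell^{*[i]}$. Choose $i'$ with $w:=W_{\ell+1}^{*[i',i]}\ne0$, and choose $y\in V_\ell$ with $G:=y-z_{\ell+1}^{*[i']}\preceq g$. Then
\[
G=a_0+\sum_{j=1}^{H_\ell}a_j\psi(z_j)-\sum_{r=1}^{H_\ell^*}W_{\ell+1}^{*[i',r]}\psi(z_\ell^{*[r]}),
\]
where $a_0\in F_{\ell-1}$, $a_j\in K$ for $j\ge1$, and $z_j=\pm z_\ell^{[j]}\in V_{\ell-1}$. The signs are at our disposal because $\psi$ is odd or even.

By Lemma \ref{lem:teacher}(i), the starred terms are active and distinct up to sign. We can thus choose the signs so that Lemma \ref{lem:layer} applies with $F=F_{\ell-1}$. The cluster of $z^*$ contains no other starred term. Let $J$ be the set of unstarred indices in it. For every polynomial $P$ over $\mc O$,
\[
\sum_{j\in J}a_jP(z_j)-wP(z^*)\preceq g.
\]
The choice $P(v)=v$ gives $w^{-1}\sum_{j\in J}a_jz_j-z^*\preceq g$. Since $i$ was arbitrary, layer $\ell$ is decoded. The choice $P(v)=\prod_{j\in J}(v-z_j)$ gives
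\begin{equation}\label{eq:prod}
\prod_{j\in J}(z^*-z_j)\preceq g.
\end{equation}

By downward induction, \eqref{eq:prod} holds for every hidden node of $\alpha^*$. The absolute value of this product is at least the left side of \eqref{eq:rigid}. So, at a fixed small $t>0$, inequality \eqref{eq:rigid} holds at $x(t)$ for almost all $m$, with a constant independent of $m$. This contradicts $x(t)\in A_m$.

\paragraph{Part (b).} Suppose the claim fails. Then there are weights $\alpha_m$ such that the left side of \eqref{eq:visible} is less than $1/m$ on a set $A_m$ of measure greater than $\eta$. Apply Lemma \ref{lem:curve} with $\varphi(t)=t\,\mathbf e_k$ and the set $Z$ of Lemma \ref{lem:teacher}(ii), and again use the construction of Section \ref{sec:limits}. Along the resulting line, the error lies in $\mm$. So does $(e^{\beta z})^\dagger=\beta z'$ for every pre-activation $z$ in layers $1,\dots,\Delta+1$ of the trained network.

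Now let $F_\ell$ be generated over $K(t)$ by the exponentials from layers $1,\dots,\ell$ of the trained network only. Applying Lemma \ref{lem:depth}(ii) to the first $\Delta+1$ layers gives $\bar F_{\Delta+1}\subset\mc L_0$. Applying Lemma \ref{lem:depth}(i) to the remaining $D-1$ layers gives $\bar F_{D+\Delta}\subset\mc L_{D-1}$. The output of the trained network lies in $F_{D+\Delta}$, and its limit is $f_{\alpha^*}$. Hence $f_{\alpha^*}\in\mc L_{D-1}$, contradicting Lemma \ref{lem:teacher}(ii). \qed

\subsection{Lemma \ref{lem:gen}}

By (F1), the sets $\{x:|g_\alpha(x)|>s\}$ form a VC class. With probability tending to one, their empirical and true probabilities therefore differ by at most $Cr_n$, uniformly. Markov's inequality for the empirical measure gives the second bound. Taking any $s>2\|g_\alpha\|_n$ gives the bound on $\rho$.

For the first bound, condition on the inputs and consider all unit vectors of the form $v=(c\,g_\alpha(X_i))_{i\le n}$ with $c\in\R$. By (F1), the subgraphs of the functions $c\,g_\alpha$ have finite VC dimension $V$. By Sauer's lemma, they cut out at most $(n(2n+1)+1)^V$ subsets of the points $(X_i,j/n)$, $|j|\le n$. Two unit vectors that give the same subset differ by at most $1/n$ in each coordinate.

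Choose one vector for each subset that occurs. A Gaussian union bound over these representatives shows that, with probability tending to one,
\[
\sup_v\Big|\sum_{i=1}^n\epsilon_iv_i\Big|\le C\sqrt{\log n}+\frac1n\sum_{i=1}^n|\epsilon_i|\le C'\sqrt{\log n}.
\]
On this event, $|n^{-1}\sum_i\epsilon_ig_\alpha(X_i)|\le C'r_n\|g_\alpha\|_n$ for all $\alpha$. Consequently,
\[
R_n(\alpha)-R_n(\alpha^*)\ge\|g_\alpha\|_n^2-2C'r_n\|g_\alpha\|_n\ge\tfrac12\|g_\alpha\|_n^2-2(C')^2r_n^2,
\]
which is the first bound. \qed

\end{document}
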